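# A Tower-of-Exponentials Lower Bound for Gradient Descent on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent for linear classifiers on separable data with a bounded loss, such as the sigmoid loss or the squared error of a sigmoid unit. These losses meet every hypothesis of the max-margin theorem of Soudry et al. (2018) except one, which concerns the slope at $-\infty$. We construct datasets on which the conclusion of that theorem still holds from every initialization. Yet gradient descent from the origin misclassifies a constant fraction of the $N$ points for a number of steps that is a tower of exponentials of height $\Omega(N)$. For the sigmoid loss, the data have entries $0,\pm1$ and normalized margin at least $1/4$. With a smaller constant margin, the fraction can be 49%. The delay survives momentum and stochastic sampling, and under any step size schedule the weights must reach tower size before the loss becomes small.

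## 1 Introduction

Much of what is known about the solutions selected by gradient methods is stated as a limit. The basic result is due to Soudry et al. (2018): on separable data, gradient descent on a loss with an exponential tail drives the loss to zero and turns toward the hard-margin SVM solution. For the logistic loss, the route to this limit is well understood. The training error vanishes after polynomially many steps, and the direction converges at a logarithmic rate (Ji and Telgarsky, 2019, 2021; Shamir, 2021). Later work treats other tails (Nacson et al., 2019a) and general convex losses (Ji et al., 2020).

The original theorem does not assume convexity. It asks only that the slope of the loss stay away from zero on badly misclassified points. This excludes bounded losses, which are used to resist label noise (Ghosh et al., 2015; Zhang and Sabuncu, 2018) and which arise when one maximizes the expected reward of a logistic policy. With a bounded loss, gradient descent can abandon a training point forever. Suppose, however, that the dataset rules this out, so that every run reaches the max-margin direction. Suppose also that the margin is large and the entries are small integers. How long can training take?

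We show that no tower of exponentials of fixed height bounds the answer. The cause is the sequence of iterated logarithms $\log\log t,\ \log\log\log t,\dots$ that Soudry et al. found in the iterates on degenerate datasets. For the logistic loss these are lower-order corrections. For a bounded loss, the slowest of them can decide when the training error drops.

## 2 Main Results

We absorb the labels into the data points $x_1,\dots,x_N\in\mathbb R^d$, which may repeat and which form the columns of a matrix $X$. We call $w^\top x_n$ the *score* of $x_n$. A point is classified correctly if its score is positive. Gradient descent (GD) is the iteration
$$
w(t+1)=w(t)-\eta\nabla\mathcal L(w(t)),\qquad \mathcal L(w)=\sum_{n=1}^N\ell(w^\top x_n).
$$
All datasets are separable. We write
$$
\hat w=\operatorname{argmin}\{\|w\|: w^\top x_n\ge1\ \ \forall n\},\qquad D=\max_n\|x_n\|,\qquad \gamma=\frac1{D\|\hat w\|},
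$$
and call $\gamma$ the normalized margin. Let $g=-\ell'$.

**Assumption 1.** The function $g$ is positive and $\beta$-Lipschitz. As $u\to\infty$, we have $\ell(u)\to0$ and $g(u)=c_0e^{-au}(1+O(e^{-\nu u}))$ for some $a,c_0,\nu>0$.

A step size is *stable* if $0<\eta<2/(\beta\|X\|_2^2)$. Soudry et al. (2018, Lemma 1 and Theorem 3) prove the following, after normalizing $a=c_0=1$. If Assumption 1 holds and $\liminf_{u\to-\infty}g(u)>0$, then for every stable step size and every $w(0)$,
$$
\mathcal L(w(t))\to0,\qquad w(t)=a^{-1}\hat w\log t+O(\log\log t). \tag{1}
$$
We replace their condition at $-\infty$ by a second exponential tail.

**Assumption 2.** There are $b,c_1,c_2>0$ such that, for all $u$,
$$
c_1\min(e^{-au},e^{bu})\le g(u)\le c_2\min(e^{-au},e^{bu}).
$$

With $\sigma(u)=1/(1+e^{-u})$, the following losses satisfy both assumptions.

| Loss | $\ell(u)$, up to an additive constant | $a$ | $b$ |
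|---|---|---|---|
| Sigmoid | $1-\sigma(u)$ | $1$ | $1$ |
| Squared error of a sigmoid unit | $(1-\sigma(u))^2$ | $2$ | $1$ |
| Generalized cross-entropy, $q>0$ | $(1-\sigma(u)^q)/q$ | $1$ | $q$ |
| Logistic with scores softly capped at $c$ | $-\log\sigma(c\tanh(u/c))$ | $2/c$ | $2/c$ |

For the sigmoid loss we can take $c_1=1/4$ and $c_2=1$. The last two families approach the logistic loss as $q\to0$ and $c\to\infty$.

Projecting the gradient on $\hat w$ gives
$$
\|\nabla\mathcal L(w)\|\ge\gamma D\sum_n g(w^\top x_n)>0, \tag{2}
$$
so $\mathcal L$ has no finite local minima or saddle points. A run can fail in only one way.

**Lemma 1.** *Under Assumption 1, for every stable step size and every $w(0)$, each score tends to $+\infty$ or to $-\infty$. If all scores tend to $+\infty$, then (1) holds.*

*Proof.* The objective is nonnegative and $\beta\|X\|_2^2$-smooth, so the descent lemma gives $\nabla\mathcal L(w(t))\to0$. By (2), $g(w(t)^\top x_n)\to0$, and hence $|w(t)^\top x_n|\to\infty$. The increments tend to zero, so each score eventually keeps its sign.

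If all scores tend to $+\infty$, they are bounded below by some $u_0$. Replace $\ell$ on $(-\infty,u_0]$ by its tangent at $u_0$. This leaves the iterates unchanged, and the theorem of Soudry et al. applies. ∎

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=e^{\operatorname{tow}(k)}$. Our main result is the following.

**Theorem 2.** *Let $\ell$ satisfy Assumptions 1 and 2. There are constants $\epsilon,\gamma_0,C>0$, depending only on $\ell$, with the following property. For every integer $h\ge C$ there is a dataset with $N,d\le Ch$, entries in $\{0,1/a,\pm1/b\}$ and normalized margin at least $\gamma_0$, such that for every stable step size:*

1. *GD satisfies (1) from every starting point.*
2. *From $w(0)=0$, a fixed set of at least $\epsilon N$ points has negative scores at all steps $1\le t\le\operatorname{tow}(h)$.*
3. *From $w(0)=0$, these points are classified correctly at some step $t\le\operatorname{tow}(h+C)/\eta$.*

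*If $a=b$, one can take $\gamma_0=1/4$.*

Part 3 shows that the height in part 2 is right for these datasets, up to an additive constant. For comparison, at margin $1/4$ the perceptron makes at most 16 mistakes, whatever the value of $N$ (Novikoff, 1962).

**Proof sketch (the full proof is in Appendix A).** Take the sigmoid loss and the nested points
$$
e_1,\quad e_1+e_2,\quad\dots,\quad e_1+\dots+e_m.
$$
On these points alone, the expansion of Soudry et al. (2018, Theorem 13) reads $w_k(t)=\log^{\circ k}t+O(1)$, where $\log^{\circ k}$ is the $k$-fold logarithm. Now add the point $x_\star=e_{m+1}-(e_1+\dots+e_m)$, and repeat the other points enough times to outweigh it. As long as $x_\star$ has little effect on the trajectory, its gradient has size about
$$
e^{-w_1-\dots-w_m}\approx\frac1{t\,\log t\,\cdots\,\log^{\circ(m-1)}t}.
$$
This series diverges, so $x_\star$ must eventually move its private coordinate $w_{m+1}$ and recover. But the partial sums grow like $\log^{\circ m}t$, so moving that coordinate by a constant takes a tower of steps.

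This argument is only a guide, since the constants in the expansion depend on $m$. The proof instead tracks, for each nested point, a quantity $\Gamma_j$ that measures on a logarithmic scale how far that point outweighs $x_\star$. The key fact is that $\Gamma_{j+1}+e^{\Gamma_j}$ cannot decrease while $\Gamma_j\ge0$. Thus closing a gap of size $H$ opens the next gap to size $e^H$. Repeating features and points then makes the margin and the error fraction constant.

**A four-dimensional example.** Take the sigmoid loss, 1000 copies each of
$$
(1,0,0,0),\qquad(1,1,0,0),\qquad(1,1,1,0),
$$
and one copy of $(-1,-1,-1,1)$. With any stable step size, GD converges to the max-margin direction from every starting point. From the origin, it needs more than $10^{10^{13}}$ steps to classify the last point correctly (Appendix A.2).

**Degenerate datasets.** Our datasets rely on exact ties between inner products, and we make no claim about typical real-valued data. The ties require no numerical precision, however. They come from nested sets of binary features. Permanent failure is easier to produce (Appendix D). The content of Theorem 2 is that the delay occurs on data where no run fails.

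**Earlier work on sigmoid units.** Brady et al. (1989) showed that least-squares training of a sigmoid unit can fail to separate separable data. Sontag and Sussmann (1991) proved that gradient flow does separate the data if the loss vanishes once a score passes a threshold. Our losses never vanish. Correctly classified points therefore keep competing with misclassified ones, and the two tails decide the outcome.

**Analogies with saddle points and policy gradient.** The closest lower bounds also concern methods that converge in the limit.

- Du et al. (2017) built a smooth function on which GD needs $e^{\Omega(d)}$ steps to pass a chain of saddle points.
- Li et al. (2023) built Markov decision processes with $S$ states and effective horizon $H$ on which softmax policy gradient needs $S^{2^{\Omega(H)}}$ steps.
- Razin et al. (2024) proved an exponential gap between reward maximization and cross-entropy training for a linear model that starts out confidently wrong.

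We share with the first two the idea of a chain in which each stage slows the next. Their stages multiply the delay or raise it to a power, while ours exponentiate it.

The sigmoid loss is itself a policy gradient objective. In a two-action contextual bandit with a logistic policy and reward 1 for the correct action, the expected reward is $1-\mathcal L/N$. Theorem 2 therefore gives a tower lower bound for log-linear policy gradient at horizon one. We know of no earlier non-elementary lower bound on the time that GD takes to train a linear classifier.

## 3 Implications: The Error on the Plateau

The constant $\epsilon$ in Theorem 2 is small. At the price of a smaller margin, the classifier can be held at nearly chance level.

**Theorem 3.** *Let $\ell$ be the sigmoid loss and let $\epsilon\in(0,1/2)$. There are $\gamma_0,C>0$, depending only on $\epsilon$, such that for every integer $h\ge C$, parts 1 and 2 of Theorem 2 hold with this $\epsilon$ on a dataset with $N,d\le Ch$, entries in $\{0,\pm1\}$ and normalized margin at least $\gamma_0$.*

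The proof is in Appendix B.

The constant $1/2$ cannot be raised. To see this, start from the origin with $\eta=1/(\beta ND^2)$, and let $\bar g(t)$ be the average of $g(w(t)^\top x_n)$ over $n$. Since $\mathbb 1[u\le0]\le\ell(u)+2g(u)$ and $\mathcal L(w(t))\le N/2$, the error rate is at most $1/2+2\bar g(t)$. The descent lemma and (2) give $\sum_t\bar g(t)^2\le\beta/\gamma^2$. So the error rate exceeds $1/2+\delta$ on at most $4\beta/(\gamma\delta)^2$ steps.

Theorem 3 also limits what can be inferred from a training curve. Even a doubly exponentially long plateau at 49% error does not show that the run is trapped, or that the data are noisy.

## 4 Extensions

### 4.1 Other optimization methods

For the logistic loss, growing step sizes greatly accelerate convergence to the max-margin direction (Nacson et al., 2019a; Ji and Telgarsky, 2021). On our datasets, the path itself has tower length under every schedule. Consider any sequence of the form
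$$
w(t)=\xi(t)-\sum_{\tau<t}\eta_\tau\nabla\mathcal L(w(\tau)),\qquad \eta_\tau\ge0,\qquad|\xi(t)^\top x_n|\le\rho\ \ \forall t,n. \tag{3}
$$
The step sizes may be adaptive and arbitrarily large. The term $\xi(t)$ accounts for initialization, momentum or sampling noise.

**Theorem 4.** *Fix $\rho\ge0$. The datasets in Theorem 2 can be chosen, with $\epsilon$ and $C$ depending also on $\rho$, to contain a point $x_\star$ with the following property. If a sequence (3) satisfies $\mathcal L(w(t))<\epsilon N\ell(\rho)$ at some step $t$, then at some earlier step $\tau$,*
$$
w(\tau)^\top x_\star\le-\operatorname{tow}(h+1).
$$

**Corollary 5.** *On the datasets of Theorem 4 with $\rho\ge1$, each of the following methods has $\mathcal L(w(t))\ge\epsilon N\ell(\rho)$ for all $t\le\operatorname{tow}(h)$.*

1. *GD with a stable step size, or normalized GD with steps of length at most $1/D$, started from any point whose scores lie in $[-\rho,\rho]$. A start drawn from $\mathcal N(0,I/d)$ qualifies with probability at least $1-(a^{-2}+b^{-2})/\rho^2$.*
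2. *GD from the origin with heavy-ball momentum $\mu\in[0,1)$ and $\eta\le(1-\mu)^2/(c_2ND^2)$.*
3. *Stochastic GD from the origin, with one uniformly sampled point per step and $\eta\le\gamma^2/(\beta ND^2)$. Here the bound holds with probability at least $1-2\ell(0)/(\beta\rho^2)$.*

The proof is in Appendix C. Methods that rescale coordinates separately, such as Adam, are not covered.

### 4.2 Other loss functions

The phenomenon needs the slope to decay exponentially at $-\infty$. If it decays subexponentially, training takes polynomial time at every fixed margin, even for a bounded loss.

**Proposition 6.** *Let $\ell$ satisfy Assumption 1, with $g$ bounded and $\log g(-u)=o(u)$ as $u\to\infty$. For every $\gamma_0>0$ there is $C=C(\ell,\gamma_0)$ such that the following holds on every dataset of normalized margin at least $\gamma_0$. GD from the origin with $\eta=1/(\beta ND^2)$ has zero training error at some step $t\le CN^2$, and it satisfies (1).*

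The proof is in Appendix D.

## 5 Summary

We examined what remains of the max-margin theorem when the slope of the loss vanishes at $-\infty$.

1. If the slope vanishes subexponentially, GD from the origin still reaches the max-margin direction, and it separates data of fixed margin in polynomial time.
2. If the slope vanishes exponentially, convergence to the max-margin direction from every start does not imply any elementary bound on the training time. This holds at constant margin, for data with three distinct entries.
3. No choice of step sizes avoids weights of tower size, and the delay persists with momentum and stochastic sampling.

Our upper bound concerns only the datasets we construct. It is open whether every successful run on $\{0,\pm1\}$ data finishes within a tower of polynomial height. It is also open whether the height can grow with $N$ in a fixed dimension, for integer entries of polynomial size.

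# Appendix

## A Proof of Theorems 2 and 4

### A.1 The datasets and two auxiliary lemmas

Partition the $d$ coordinates into nonempty blocks $I_0,\dots,I_h,P$ of sizes $r_0,\dots,r_h,p$. Let $F_j=I_j\cup\dots\cup I_h$ and $R=|F_0|$, so that $d=R+p$. From now on we index the distinct points of the dataset. They are
$$
x_j=\frac1a\mathbf 1_{F_j}\quad(0\le j\le h),\qquad x_\star=\frac1b(\mathbf 1_P-\mathbf 1_{F_0}),
$$
with positive multiplicities $M_j$ and $M_\star$.

The vector $\mathbf 1_{I_h}/r_h+2\cdot\mathbf 1_P/p$ gives score $1/a$ to each $x_j$ and score $1/b$ to $x_\star$. Hence
$$
\gamma\ge\frac{\min(a,b)}{\max(a,b)}\left(\frac d{r_h}+\frac{4d}p\right)^{-1/2}. \tag{4}
$$
Since $\|X\|_2^2\ge N\gamma^2D^2$, one stable GD step changes each score by at most
$$
\eta Nc_2D^2\le\frac{2c_2}{\beta\gamma^2}. \tag{5}
$$

Given a sequence (3), put $\tilde w(t)=w(t)-\xi(t)$, so that $\tilde w(0)=0$. For ordinary GD, $\xi(t)=w(0)$. Write $\Delta f(t)=f(t+1)-f(t)$. Then
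$$
\Delta\tilde w=\sum_{j=0}^h\alpha_j\mathbf 1_{F_j}+\alpha_\star(\mathbf 1_P-\mathbf 1_{F_0}),
$$
where
$$
\alpha_j=\frac{\eta_tM_j}a\,g(w^\top x_j),\qquad \alpha_\star=\frac{\eta_tM_\star}b\,g(w^\top x_\star).
$$
Let $A_j(t)$ and $A_\star(t)$ be the sums of these coefficients over the steps before $t$. Define
$$
v_j=\tilde w^\top\mathbf 1_{I_j}=r_j(A_0+\dots+A_j-A_\star),\qquad z=\tilde w^\top\mathbf 1_P=pA_\star, \tag{6}
$$
and $s_j=v_j+\dots+v_h$, with $s_{h+1}=0$. By (6), the coordinates of $\tilde w$ on $I_j$ are nondecreasing in $j$. Therefore
$$
\frac{s_j}{|F_j|}\ge\frac{s_0}R\ge A_0-A_\star\qquad(0\le j\le h). \tag{7}
$$

Define the *gaps*
$$
G_j=s_0-s_j-z=v_0+\dots+v_{j-1}-z\qquad(0\le j\le h+1).
$$
In particular $G_{h+1}=-b\,\tilde w^\top x_\star$. From (6),
$$
\Delta G_j\ge-d\,\alpha_\star,\qquad \Delta G_k\ge r_j\alpha_j-d\,\alpha_\star\quad(k>j). \tag{8}
$$

If $s_j\ge0$, Assumption 2 gives $g(w^\top x_j)\ge c_1e^{-s_j-(a+b)\rho}$. It always gives $g(w^\top x_\star)\le c_2e^{z-s_0+b\rho}$. Set
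$$
\kappa=\frac{b\,c_1}{a\,c_2}e^{-(a+2b)\rho},\qquad \Gamma_j=G_j+\log\frac{\kappa\,r_jM_j}{2d\,M_\star}\quad(0\le j\le h).
$$
The two bounds on $g$ then yield
$$
s_j\ge0\quad\Longrightarrow\quad r_j\alpha_j\ge2d\,\alpha_\star e^{\Gamma_j}. \tag{9}
$$

We use two lemmas, proved in Sections A.3 and A.4.

**Lemma 7.** *Fix $0\le j\le h$, and suppose $r_{k+1}M_{k+1}\ge r_kM_k/4$ for $j\le k<h$. Consider a sequence (3) and a time $t_0$ at which $v_j,\dots,v_h\ge0$ and $\Gamma_j\ge H\ge3$. Then there is $t_1\in(t_0,\infty]$ such that $G_{h+1}$ is nondecreasing from $t_0$ to $t_1$. If $t_1$ is finite, then*
$$
G_{h+1}(t_1)-G_{h+1}(t_0)\ge\exp^{\circ(h-j+1)}(H)-1.
$$

**Lemma 8.** *If $a^2p>(b^2-a^2)R$, then GD satisfies (1) for every stable step size and every starting point.*

### A.2 Proof of the theorems

Let $q_j=\lceil h/2^j\rceil$. Then $q_j/2\le q_{j+1}\le q_j$ and $\sum_{j=0}^hq_j\le3h$. With $\lambda=\lceil b/a\rceil^2$ and $M=\lceil16e^3\lambda/\kappa\rceil$, choose
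$$
r_j=q_j\ \ (j<h),\qquad r_h=h,\qquad p=4\lambda h,\qquad M_j=Mq_j,\qquad M_\star=h.
$$
We have $R\le4h$, $d\le8\lambda h$ and $N\le(3M+1)h$. The copies of $x_\star$ make up at least a fraction $\epsilon=1/(3M+1)$ of the data. By (4), the margin is bounded below by a constant depending only on $a$ and $b$. When $a=b$, the bound is at least $(8+8)^{-1/2}=1/4$.

Since $a^2p\ge b^2R$, Lemma 8 proves part 1 of Theorem 2.

At time $0$, all $v_k$ vanish and $\Gamma_0=\log(\kappa Mh/(2d))\ge3$. Apply Lemma 7 with $j=0$. It shows that $G_{h+1}$ starts at $0$ and is nondecreasing, either forever or until a time $t_1$ with
$$
G_{h+1}(t_1)\ge\operatorname{tow}(h+2)-1.
$$
At such a time, for all large $h$,
$$
w(t_1)^\top x_\star\le\rho-\frac{\operatorname{tow}(h+2)-1}b\le-\operatorname{tow}(h+1). \tag{10}
$$
If $\mathcal L(w(t))<\epsilon N\ell(\rho)\le M_\star\ell(\rho)$, then $w(t)^\top x_\star>\rho$, and so $G_{h+1}(t)<0$. Hence $t_1<t$, which proves Theorem 4.

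For GD from the origin we have $\xi=0$, and (8) and (9) give $G_{h+1}(1)>0$. So $x_\star$ has a negative score at all steps from $1$ to $t_1$. By (5) and (10), $t_1>\operatorname{tow}(h)$ for all large $h$. This proves part 2 of Theorem 2. Part 3 is proved in Section A.5. ∎

The four-dimensional example has $h=2$, $r_j=p=M_\star=1$, $M_j=1000$, $\rho=0$ and $\kappa=1/4$. Lemma 8 applies, and $\Gamma_0(0)=\log31.25>3$. By Lemma 7, the score of $x_\star$ falls to $1-\exp(e^{31.25})<-10^{1.6\cdot10^{13}}$ before it can increase. By (4) and (5), each step changes it by less than $500$.

### A.3 Proof of Lemma 7

Let $t'$ be the first time after $t_0$ at which $\Gamma_j<0$, with $t'=\infty$ if there is none.

Suppose $t_0\le t<t'$ and $v_j,\dots,v_h\ge0$ at time $t$. Then $s_j\ge0$ and $\Gamma_j\ge0$, so (9) gives $\alpha_j\ge\alpha_\star$. By (6), $\Delta v_k\ge0$ for all $k\ge j$. By induction on $t$, the quantities $v_j,\dots,v_h$ stay nonnegative up to and including time $t'$, and (9) applies at every step before $t'$.

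For $t_0\le t<t'$ and $k>j$, (8) and (9) give
$$
\Delta G_k\ge2d\,\alpha_\star e^{\Gamma_j}-d\,\alpha_\star\ge d\,\alpha_\star e^{\Gamma_j}\ge0.
$$
On the other hand, convexity of the exponential and (8) give
$$
\Delta e^{\Gamma_j}\ge e^{\Gamma_j}\,\Delta G_j\ge-d\,\alpha_\star e^{\Gamma_j}.
$$
Neither inequality restricts the step size. Thus both $G_k$ and $G_k+e^{\Gamma_j}$ are nondecreasing from $t_0$ to $t'$.

If $t'=\infty$, take $t_1=\infty$. Otherwise $e^{\Gamma_j}$ has fallen from at least $e^H$ to less than $1$, so
$$
G_k(t')-G_k(t_0)\ge e^H-1\qquad(k>j). \tag{11}
$$
For $j=h$, this is the claim with $t_1=t'$.

For $j<h$ we use downward induction on $j$. At time $t_0$,
$$
\Gamma_{j+1}=\Gamma_j+v_j+\log\frac{r_{j+1}M_{j+1}}{r_jM_j}\ge3-\log4\ge1.
$$
So (11) gives $\Gamma_{j+1}(t')\ge e^H$. The hypotheses of the lemma therefore hold at time $t'$, with $j+1$ and $e^H$ in place of $j$ and $H$. Since $G_{h+1}$ has not decreased between $t_0$ and $t'$, the induction hypothesis completes the proof. ∎

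### A.4 Proof of Lemma 8

In this section, constants may depend on the dataset, on $\eta$ and on $w(0)$. The score of $x_j$ is $s_j/a+O(1)$, and that of $x_\star$ is $(z-s_0)/b+O(1)$. By Lemma 1, it suffices to show that none of them tends to $-\infty$.

First suppose $s_0\to-\infty$. By (7), $|s_0|\le RA_\star$ for large $t$, so $A_\star\to\infty$. The score of $x_0$ is eventually negative and that of $x_\star$ is eventually positive. Assumption 2 gives
$$
\log\frac{\alpha_0}{\alpha_\star}=-\frac ba|s_0|+\frac ab\big(z+|s_0|\big)+O(1)=\frac{a^2pA_\star-(b^2-a^2)|s_0|}{ab}+O(1).
$$
The right side tends to $+\infty$. This is immediate if $b\le a$. If $b>a$, it follows from $|s_0|\le RA_\star$ and the hypothesis on $p$. Hence $A_0-A_\star$ is eventually increasing, and (7) bounds $s_0$ from below. This is a contradiction.

So $s_0\to+\infty$, and by (7), $s_j\to+\infty$ for every $j\le h$.

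Now suppose the score of $x_\star$ tends to $-\infty$. For large $t$, Assumption 2 gives
$$
\alpha_0\le Ce^{-z}\alpha_\star,\qquad\alpha_{j+1}\le Ce^{v_j}\alpha_j\quad(0\le j<h). \tag{12}
$$
The increments $\Delta z=p\alpha_\star$ are nonnegative and bounded, so $\sum_te^{-z}\Delta z<\infty$. Hence $A_0$ is bounded. If $A_0,\dots,A_j$ are bounded, then $v_j$ is bounded above by (6), and $A_{j+1}$ is bounded by (12). Thus all of $A_0,\dots,A_h$ are bounded. Then $s_0$ is bounded above, which is again a contradiction. ∎

### A.5 Proof of part 3 of Theorem 2

Take the dataset of Section A.2 and $w(0)=0$. Constants here do not depend on $h$ or $\eta$. Let $T$ be the first time at which $x_\star$ has a positive score. It is finite by part 1.

For $t<T$ we have $s_0\ge z\ge0$, so all $s_j\ge0$ by (7). Since $M_0/M_\star=M$ and $M_{j+1}\le M_j$, Assumption 2 gives (12) for all $t<T$, with a uniform constant.

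We have $\|X\|_2^2\ge h\|x_\star\|^2\ge h^2/b^2$. Stability therefore gives $\eta h^2\le C$, and so $\Delta z\le C$. Put $Y_j=h\sum_{i\le j}A_i(T)$. Since $p\ge h$,
$$
Y_0\le C\sum_{t<T}e^{-z}\Delta z\le C.
$$
Since $r_j\le h$, we have $v_j(t)\le Y_j$ for $t<T$. So (12) gives
$$
Y_{j+1}\le Y_j+Ce^{Y_j}Y_j\le C_1e^{2Y_j}\qquad(j<h).
$$
Finally, $s_h=v_h\le Y_h$, so $\alpha_h\ge\eta e^{-Y_h}/C$ at each step before $T$. After enlarging $C_1$, the number $Y_{h+1}:=\eta T$ also satisfies $Y_{h+1}\le C_1e^{2Y_h}$.

Choose $C_2>0$ with $e^{C_2}\ge2C_1+C_2$. Then $Z_j=2Y_j+C_2$ satisfies $Z_{j+1}\le e^{Z_j}$, and $Z_0$ is bounded by a constant. Hence $\eta T\le\operatorname{tow}(h+C)$ for an integer constant $C$. ∎

## B Proof of Theorem 3

Fix an integer $m\ge3$ with $m/(2m+5)\ge\epsilon$. Let $\delta\in(0,1/(2m))$ be chosen below, and let $h\ge1/\delta$. Keep the block sizes $r_j$ of Section A.2, and set
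$$
p=\lceil\delta h\rceil\le2\delta h,\qquad M_\star=mh,\qquad M_0=(m+3)h,\qquad M_j=q_j\ \ (j\ge1).
$$
Then $d\le5h$ and $N\le(2m+5)h$, so $M_\star\ge\epsilon N$. By (4), $\gamma\ge(5+20/\delta)^{-1/2}$. Since $a=b$, Lemma 8 gives part 1.

Now let $w(0)=0$, so that we may take $\rho=0$ and $\kappa=1/4$. For the sigmoid loss, $g$ is even and $\log g$ is 1-Lipschitz. Hence $g(z-s_0)\le e^zg(s_0)$. While $z<1/m$,
$$
\frac{\alpha_0}{\alpha_\star}\ge\Big(1+\frac3m\Big)\Big(1-\frac1m\Big)\ge1+\frac1m.
$$
During these steps every $v_k$ increases, and for every $k\ge1$,
$$
\Delta G_k\ge\Big(\frac hm-p\Big)\alpha_\star\ge\Big(\frac1{2m\delta}-1\Big)\Delta z>0.
$$
In particular, $x_\star$ has a negative score after each of these steps. By part 1 this cannot last forever, so there is a first time $t_0$ with $z\ge1/m$. Using $r_1,M_1\ge h/2$, we get
$$
\Gamma_1(t_0)\ge\frac1m\Big(\frac1{2m\delta}-1\Big)-\log(160m).
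$$
Choose $\delta$ so that this is at least $3$.

Lemma 7 with $j=1$ shows that $G_{h+1}$ stays positive until it exceeds $\operatorname{tow}(h+1)-1$. By (5), this takes more than $\operatorname{tow}(h)$ steps for all large $h$. ∎

## C Proof of Corollary 5

For each method, one step changes each score by at most a constant depending only on $\ell$. Reaching a score of $-\operatorname{tow}(h+1)$ therefore takes more than $\operatorname{tow}(h)$ steps when $h$ is large. By Theorem 4, it remains to verify (3).

**Initialization.** Take $\xi(t)=w(0)$. If $w(0)\sim\mathcal N(0,I/d)$, the numbers $w(0)^\top\mathbf 1_{F_j}$ are partial sums of independent centered variables of total variance at most $1$. By Kolmogorov's inequality, the scores of all the $x_j$ lie in $[-\rho,\rho]$ except with probability $(a\rho)^{-2}$. By Chebyshev's inequality, the score of $x_\star$ does so except with probability $(b\rho)^{-2}$.

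**Momentum.** Let $m(t)=w(t)-w(t-1)$, with $m(0)=0$ and $m(t+1)=\mu m(t)-\eta\nabla\mathcal L(w(t))$. The identity in (3) holds with
$$
\eta_t=\frac\eta{1-\mu},\qquad\xi(t)=-\frac\mu{1-\mu}m(t).
$$
Since $\|m(t)\|\le\eta Nc_2D/(1-\mu)$, we have $D\|\xi(t)\|\le1\le\rho$.

**Sampling.** The update is $\Delta w=\eta g(w^\top x)x$, where $x$ is drawn uniformly from the $N$ points. With $\eta_t=\eta/N$, the sequence $\xi(t)$ defined by (3) is a martingale starting at $0$. As in Nacson et al. (2019b), separability bounds the noise by the full gradient. Indeed, (2) gives
$$
\mathbb E_t\|\Delta\xi\|^2\le\mathbb E_t\|\Delta w\|^2\le\frac{\eta^2}{N\gamma^2}\|\nabla\mathcal L\|^2.
$$
The objective is $\beta ND^2$-smooth, so the bound on $\eta$ implies $\mathbb E_t\Delta\mathcal L\le-\frac\eta{2N}\|\nabla\mathcal L\|^2$. Summing, and using $\mathcal L(0)=N\ell(0)$,
$$
\sup_t\mathbb E\|\xi(t)\|^2\le\frac{2\eta N\ell(0)}{\gamma^2}\le\frac{2\ell(0)}{\beta D^2}.
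$$
By Doob's maximal inequality, $\sup_tD\|\xi(t)\|\le\rho$ except with probability $2\ell(0)/(\beta\rho^2)$. ∎

## D Proof of Proposition 6, and an Example of Permanent Failure

**Proof of Proposition 6.** We adapt the perceptron argument of Novikoff (1962). Constants depend only on $\ell$ and $\gamma_0$. Fix $t\ge2$ and put
$$
S=\eta D^2\sum_{\tau<t}\sum_{n=1}^Ng(w(\tau)^\top x_n).
$$
Each step contributes at most a constant to $S$. Also, $D\|w(\tau)\|\le S$ for $\tau\le t$, and projecting on $\hat w$ gives $D\|w(t)\|\ge\gamma_0S$.

Let $\Lambda=(2/a)\log t$. Since $ug(u)\le Ce^{-au/2}$ for $u\ge0$, we have $ug(u)\le\Lambda g(u)+C/t$ for all $u$. Expanding $\|w(t)\|^2$ step by step gives
$$
\gamma_0^2S^2\le D^2\|w(t)\|^2\le(2\Lambda+C)S+C.
$$
Hence $S\le C_1\log t$.

If a point is misclassified at a step $\tau<t$, its score lies in $[-C_1\log t,0]$. On this interval $g\ge ct^{-1/4}$, by the hypothesis on the left tail. Such a step therefore contributes at least $ct^{-1/4}/(\beta N)$ to $S$. It follows that at most $C_2N\sqrt t$ of the first $t$ steps have a training error.

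This number is less than $t$ once $t>C_2^2N^2$. The same bound shows that no score tends to $-\infty$, so Lemma 1 gives (1). ∎

**Permanent failure under Assumption 2.** Take $M$ copies of $(1,0)/a$ and one copy of $2(-1,1)/b$. Run GD from the origin with a stable step size, and write $w=(s,z)$. Then $\Delta s=\alpha_0-\alpha_\star$ and $\Delta z=\alpha_\star$, where
$$
\alpha_0=\frac{\eta M}a\,g(s/a),\qquad\alpha_\star=\frac{2\eta}b\,g\big(2(z-s)/b\big).
$$
Stability bounds $\alpha_0$ independently of $M$. While $s\ge0$ and $z\le1$, Assumption 2 gives $\alpha_\star\le(C/M)e^{-s}\alpha_0$. For $M\ge2C$, this implies $\Delta s\ge\alpha_0/2\ge\Delta z$ and
$$
z\le\frac{2C}M\sum e^{-s}\Delta s\le\frac{C'}M.
$$
For large $M$, the conditions $s\ge0$ and $z\le1$ therefore persist. So $z\le s$ at every step, and the last point is never classified correctly.
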